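# The Parallel Replacement Problem under Economies of Scale: Hardness for Stationary Costs and an Exact Linear Program for Monotone Holding Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The parallel replacement problem under economies of scale (PRES) schedules the renewal of a fleet when every purchase period carries a fixed charge. Hartman and Luo proved it NP-hard using time-dependent costs and gave two classes of valid inequalities. We strengthen both results. Under constant demand, PRES is strongly NP-hard even with stationary, undiscounted costs. However, if the cost of holding an asset for one more period does not decrease with age, then it is solvable in strongly polynomial time, however the costs vary over time. For constant demand we also give a linear system of polynomial size that is valid for all costs, implies both earlier classes of inequalities, and has no integrality gap for such holding costs. Under non-decreasing demand, PRES is strongly NP-hard even when costs are stationary and holding costs do not decrease with age.

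**Keywords:** Parallel Replacement, Economies of Scale, Computational Complexity, Extended Formulation.

## 1 Introduction

In a parallel replacement problem, the owner of a fleet decides in each period which assets to keep and which to replace. A fixed charge on orders links these decisions, since it may pay to replace an asset early or late in order to share an order. The resulting model is the parallel replacement problem under economies of scale (PRES).

Jones et al. [9] introduced the problem and proved two structural results. The no-splitting rule keeps assets of equal age together as a cluster. The older cluster replacement rule, which requires assumptions on the costs, says that a cluster is not replaced while an older one is kept. Tang and Tang [16] showed that similar assumptions yield an all-or-none rule, under which the whole fleet is replaced at once; see also Hopp et al. [8]. Chen [3] reduced the problem to a shortest path problem under assumptions from this literature and applied Benders' decomposition in the general case. McClurg and Chand [12] gave a forward dynamic programming algorithm. We know of no earlier polynomial time bound that relies on the older cluster rule alone.

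The closest work is that of Hartman and Luo [7], extended to several asset types in [2] and to technological change in [1]. They prove NP-hardness by encoding the weights of a Steiner network in time-dependent costs, which does not settle the stationary case. They also derive lower triangle cuts (LTC) and no-splitting rule cuts (NSRC), whose strength they assess by experiment.

This paper is motivated by the question of which costs make PRES difficult. The relevant quantity is the *holding cost* of a used asset: its operating and maintenance (O&M) cost for one period plus the salvage value lost in that period. We call holding costs *monotone* if, in each period, they are non-decreasing in age.

We make three contributions.

1. **Hardness for stationary costs.** Under constant demand, PRES is strongly NP-hard with no discounting, one price, unit fixed charges, no O&M costs and three salvage values (Theorem 1). Under non-decreasing demand, it is strongly NP-hard with stationary costs even if holding costs are monotone (Theorem 6).
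2. **A polynomial algorithm.** Under constant demand and monotone holding costs, PRES is solvable in $O(g^2NT)$ operations for $g$ initial clusters, maximum age $N$ and horizon $T$. More generally, this holds whenever some optimal solution obeys the older cluster rule (Theorem 3). Allowing one decrease in the holding cost restores NP-hardness. With time-dependent prices this is so even if the holding cost never increases (Theorem 2).
3. **Inequalities that close the gap.** For constant demand, we give a valid system with $O(g^2NT)$ variables and constraints. It implies all LTC and NSRC, is strictly stronger on some instances, and gives the integer optimum for all monotone holding costs (Theorem 4). No cost-independent system of polynomial size does the same for non-increasing holding costs (Theorem 5).

## 2 PRES under Constant Demand

We use the model of [7]. Initially there are $n_i$ assets of age $i$, $1\le i<N$, and demand is $d=\sum_i n_i>0$. Variable $X_{ij}$ counts the assets of age $i$ used from time $j$ to $j+1$, so $X_{0j}$ counts purchases. Variable $S_{ij}$ counts the assets of age $i$ sold at time $j$, and $Z_j$ indicates an order. The price is $p_j$, the fixed charge is $k_j\ge0$, the O&M cost is $c_{ij}$ and the salvage value is $r_{ij}$. With the convention $n_N=X_{Nj}=X_{iT}=0$, the problem is

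$$\min\ \sum_{j=0}^{T-1}(p_jX_{0j}+k_jZ_j)+\sum_{j=0}^{T-1}\sum_{i=0}^{N-1}c_{ij}X_{ij}-\sum_{j=0}^{T}\sum_{i=1}^{N}r_{ij}S_{ij}\tag{1}$$

subject to

$$X_{i0}+S_{i0}=n_i,\qquad X_{ij}+S_{ij}=X_{i-1,j-1}\qquad(1\le i\le N,\ 1\le j\le T),\tag{2}$$

$$\sum_iS_{ij}=X_{0j}\le dZ_j\qquad(0\le j<T).\tag{3}$$

A *plan* is a solution with $X,S$ non-negative integer and $Z$ binary. Costs are *stationary* if they do not depend on $j$; in particular, stationary costs are undiscounted. The holding cost is

$$h_{ij}=c_{ij}+r_{ij}-r_{i+1,j+1}\qquad(1\le i<N,\ 0\le j<T).$$

Holding costs are monotone if $h_{1j}\le\dots\le h_{N-1,j}$ for every $j$. This places no condition on prices, fixed charges or the first period of an asset's life.

It is convenient to view a plan as a flow. Number the initial clusters $1,\dots,g$ so that their ages satisfy $i_1>\dots>i_g$, and write $n(s)=n_{i_s}$. Note that $g<N$. The network has nodes $-i_1,\dots,-i_g$ and $0,\dots,T$. It has an arc $(a,b)$, of *length* $b-a$, whenever $b\ge0$ and $1\le b-a\le N$. This arc represents an asset bought at time $a$ and sold at time $b$, and its unit cost is

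$$w_{ab}=p_a+\sum_{j=\max(a,0)}^{b-1}c_{j-a,j}-r_{b-a,b},$$

where $p_a=k_a=0$ for $a<0$.

Set $f_{ab}=S_{b-a,b}$, so that $X_{ij}=\sum_{b>j}f_{j-i,b}$. This identifies the non-negative solutions of the equations in (2)–(3) with the flows that send $n(s)$ units from each node $-i_s$ to $T$. A plan thus gives each initial asset a path to $T$, and it pays $k_j$ for every node $j<T$ that is visited. Its variable cost is $W(f)=\sum w_{ab}f_{ab}$.

Let $U_{ij}(f)=\sum_{a\le j-i,\ b>j}f_{ab}$ be the number of assets of age at least $i$ in use in period $j$. Since $w_{a,b+1}-w_{ab}=h_{b-a,b}$, we have

$$W(f)=-\sum_in_ir_{i0}+\sum_jw_{j,j+1}X_{0j}+\sum_j\sum_{i=1}^{N-1}h_{ij}X_{ij}.$$

Summing by parts and using $U_{1j}=d-X_{0j}$ gives, for a constant $C$ independent of $f$,

$$W(f)=C+\sum_j(w_{j,j+1}-h_{1j})X_{0j}+\sum_j\sum_{i=2}^{N-1}(h_{ij}-h_{i-1,j})\,U_{ij}(f).\tag{4}$$

## 3 Difficulty of PRES

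Our first reduction is from the rectilinear Steiner arborescence problem. The input is a non-empty set $Q\subseteq\{0,\dots,M\}^2$ not containing the origin. One seeks a shortest tree of horizontal and vertical segments in which each point of $Q$ reaches the origin by moving left and down. Denote its length by $\operatorname{rsa}(Q)$.

Shi and Su [15] proved that this problem is strongly NP-hard, so we may take $M$ to be polynomially bounded. Some optimal tree lies on the horizontal and vertical lines through $Q$ and the origin [13]. Call a lattice path of unit steps left and down a *staircase*. Then $\operatorname{rsa}(Q)$ is the least number of lattice points, other than the origin, in a union of staircases from the points of $Q$ to the origin.

**Theorem 1** *PRES under constant demand is strongly NP-hard even if costs are stationary, $k_j=1$, $c_{ij}=0$, $n_i\le1$, $T\ge2N$, and the salvage value is non-increasing in age and takes three values, all non-negative and below the price.*

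**Proof.** Translate $Q$ to the right by $D=4M+6$. This increases $\operatorname{rsa}(Q)$ by exactly $D$. Indeed, a tree for the original set can be translated and extended by a segment of length $D$. Conversely, collapsing the strip $0\le x\le D$ horizontally shortens any tree for the translated set by at least $D$. From now on $Q$ denotes the translated set. Define

$$L=D+M+1,\qquad T=DL+M(2L+1)+1,\qquad \tau(x,y)=T-xL-y(L+1).$$

Then $1\le\tau(q)\le M(2L+1)+1$ for $q\in Q$.

Suppose that $\tau(x',y')=\tau(x,y)$ for integers $0\le x,y<L$ and $x',y'\ge0$. Reducing modulo $L+1$ and modulo $L$ gives $x'\ge x$ and $y'\ge y$, so the two points coincide. Hence $\tau$ is injective on $\{0,\dots,L-1\}^2$, and:

> (∗) The paths from $\tau(q)$ to $T$ with all lengths in $\{L,L+1\}$ are exactly the images under $\tau$ of the staircases from $q$ to the origin.

Let $N=M(2L+1)+L+3$, so that $T\ge2N$. For each $q\in Q$, create one initial asset of age $N-\tau(q)$. These ages are distinct and lie between $L+2$ and $N-1$. With $\lambda=T+1$, set

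$$p_j=\lambda(N+L+1),\qquad r_{ij}=\begin{cases}\lambda(N+1)&i\le L,\\ \lambda N&i=L+1,\\ 0&i\ge L+2.\end{cases}$$

The first arc on the path of asset $q$ costs nothing and ends at or before $\tau(q)$. A later arc of length $\ell$ costs $\lambda\ell$ if $\ell\in\{L,L+1\}$, and at least $\lambda(\ell+1)$ otherwise. So the path costs $\lambda(T-\tau(q))$ if its first arc ends at $\tau(q)$ and all later lengths are $L$ or $L+1$. Every other path costs at least $\lambda$ more.

Paths of the first kind exist by (∗), and all fixed charges together amount to less than $\lambda$. An optimal plan therefore uses only such paths and minimizes the number of purchase periods among them. By (∗), its cost is

$$\lambda\sum_{q\in Q}(T-\tau(q))+\operatorname{rsa}(Q).\tag{5}$$

All data are integers bounded by a polynomial in $M$. □

The holding cost in this construction rises and then falls once. If prices and fixed charges may vary over time, the rise is unnecessary.

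**Theorem 2** *PRES under constant demand, with time-dependent prices and fixed charges, is strongly NP-hard even if $r_{ij}=0$ and $c_{ij}$ equals one positive constant for $i\le N-2$ and zero for $i=N-1$. In particular, it is strongly NP-hard for holding costs that are non-increasing in age.*

**Proof.** We reduce from set cover [10], with sets $C_1,\dots,C_m$ whose union is $\{1,\dots,g\}$. Let $N=g+m+1$, $T=(m+1)N$ and $\beta=3m+6$. For $0\le x<N$, write $\langle t,x\rangle=(t-1)N+x$, and call $t$ the row and $x$ the column of this time.

Element $e$ is represented by one initial asset at node $\langle0,e\rangle$. Set $c_{ij}=\beta$ for $i\le N-2$. Let $\alpha_{te}=1$ if $t\ge1$ and $e\notin C_t$, and $\alpha_{te}=0$ otherwise. Define the prices

$$p_{\langle t,e\rangle}=3+\alpha_{te}-\alpha_{t-1,e}\qquad(1\le t\le m,\ 1\le e\le g),$$

$$p_{\langle s,g+s\rangle}=2,\qquad p_{\langle t,g+s\rangle}=3\qquad(1\le s\le m,\ s<t\le m+1).$$

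All other periods have price $\beta$ and are called *closed*.

Put $W_0=\beta(T-m-1)+3m+5$. We claim that every path of asset $e$ costs at least $W_0$, with equality exactly for the following paths. For some $t$ with $e\in C_t$, the path follows column $e$ to row $t$, moves to $\langle t,g+t\rangle$, follows column $g+t$ to row $m+1$, and ends at $T$.

Call an arc *full* if its length is $N$. The cost of a path is $\beta T$, minus $\beta$ for each full arc, plus the prices paid. Its total length is $(m+1)N+(N-e)$, so it has at most $m+1$ full arcs. If it has fewer, or if it buys in a closed period, it costs at least $\beta(T-m-1)+\beta>W_0$.

Consider any remaining path. A full arc advances one row in the same column. The other arcs have total length $N-e$. They therefore increase the column within a row, except for the last of them, which ends at a multiple of $N$. Column $0$ is closed, so that arc ends at $T$ and starts in row $m+1$. No arc ends in row $0$, and columns $1,\dots,g$ are closed in row $m+1$. Hence the path begins along column $e$, buys in $\kappa\ge2$ columns, and makes $m+\kappa$ purchases.

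Subtract 3 from each price paid. The remainders in column $e$ telescope to $\alpha_{te}$, where $t$ is the last row visited in that column. In each other column they sum to at least $-1$. The total price is thus at least

$$3(m+\kappa)+\alpha_{te}-(\kappa-1)\ \ge\ 3m+5.$$

Equality requires that $\kappa=2$, that $e\in C_t$, and that the second column contributes $-1$. This column reaches row $m+1$, so it contributes $-1$ exactly when it is column $g+t$. This proves the claim.

Finally, multiply all prices and O&M costs by $m+1$. Give the $m$ periods $\langle t,g+t\rangle$ fixed charges in $[0,1]$, and give all other periods fixed charge zero. A path not listed in the claim now adds at least $m+1$ to the cost, which exceeds all fixed charges together. The optimal cost is therefore

$$(m+1)gW_0+\min\Big\{\sum_{t\in H}k_{\langle t,g+t\rangle}\ :\ \bigcup_{t\in H}C_t=\{1,\dots,g\}\Big\}.\tag{6}$$

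Taking these $m$ charges equal to 1 completes the reduction. All data are polynomially bounded. □

## 4 Solving PRES with Monotone Holding Costs

Two arcs $(a,b)$ and $(a',b')$ are *nested* if $a<a'<b'<b$. A flow is *ordered* if it uses no nested pair. This is the older cluster rule: no asset is sold while an older one is kept. A *tree flow* uses at most one arc out of each node, which is the no-splitting rule.

The first lemma restates these two rules of [9] in a form that does not refer to costs. Its proof begins with the usual exchange argument.

**Lemma 1** *(a) For each integer flow $f$ there is an ordered integer flow $f'$ with the same purchases $X_{0j}$ and with $U_{ij}(f')\le U_{ij}(f)$ for all $i,j$.*

*(b) Each ordered flow $f'$ is a convex combination of ordered tree flows that use only arcs used by $f'$.*

**Proof.** (a) Given a nested pair in use, move one unit from $(a,b)$ to $(a,b')$ and one unit from $(a',b')$ to $(a',b)$. Both new arcs exist, and every node keeps its inflow and outflow. In periods $b'\le j<b$, an asset of age $j-a$ is exchanged for a younger one, and in other periods the fleet is unchanged. So no $U_{ij}$ increases. The sum of flow times squared length over all arcs falls by $2(a'-a)(b-b')\ge2$, so the process terminates.

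(b) Let each node with positive outflow independently select one outgoing arc, with probability proportional to $f'$. Routing all supplies along the selected arcs gives an ordered tree flow. The amount reaching a node is independent of the selection at that node. By induction over the nodes in increasing order, the expected flow on each arc is its value in $f'$. □

A *block* is a sequence $(s,s+1,\dots,s+\ell-1)$ of cluster indices, taken modulo $g$, with $1\le\ell\le g$. It is *complete* if $\ell=g$. There are $g^2$ blocks. We write $B'B''$ for concatenation and $n(B)=\sum_{s\in B}n(s)$. The next lemma shows that blocks are the only groups of clusters we need to consider.

**Lemma 2** *In an ordered tree flow, each used arc can be labeled by a block listing the clusters it carries, with the following property. At each visited node $j\ge0$, the labels of the incoming arcs, in increasing order of their tails, concatenate to a block $B_j$. If $j<T$, then $B_j$ labels the outgoing arc, and $B_T$ is complete.*

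**Proof.** Keep the clusters in a queue, initially $(1,\dots,g)$. We maintain that the queue is a rotation of $(1,\dots,g)$ and is sorted by the purchase times of the current assets.

Consider time $j$. Clusters with equal purchase times are sold together because the flow is a tree flow. No cluster is sold while an older one is kept because the flow is ordered. So the clusters sold at $j$ form a prefix of the queue. If this prefix is non-empty, it is a block, which we call $B_j$. For $j<T$, move it to the back of the queue without changing its order. This preserves both properties.

Label the arc leaving $j$ by $B_j$, and the arc leaving $-i_s$ by $(s)$. Each label stays consecutive in the queue until its clusters are sold. The concatenation property follows. □

We now apply the subset recursion of Dreyfus and Wagner [4] to blocks. Erickson et al. [5] made a similar restriction for planar networks with terminals on one face. Our network need not be planar, and Lemma 2 takes the place of planarity.

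A *state* is a pair $(B,j)$ with $B$ a block and $0\le j\le T$, or an initial pair $((s),-i_s)$. Set $F=0$ on initial pairs, and for $j\ge0$ define

$$F(B,j)=\min\Big\{\min_a\big[F(B,a)+k_a+n(B)w_{aj}\big],\ \min_{B=B'B''}\big[F(B',j)+F(B'',j)\big]\Big\}.\tag{7}$$

Here $a$ ranges over the tails of arcs into $j$ for which $(B,a)$ is a state. All values are finite, because the arcs $(-i_s,0)$ and $(j-1,j)$ exist. Let $F^*$ be the minimum of $F(B,T)$ over complete blocks.

**Theorem 3** *Under constant demand, suppose that holding costs are monotone or, more generally, that some optimal plan is ordered. Then $F^*$ is the optimal cost, and an optimal plan can be found with $O(g^2NT)$ arithmetic operations.*

**Proof.** Unwinding (7) from a complete block at $T$ gives each cluster a path to $T$. The value obtained includes the variable cost of these paths, and it includes the fixed charge of each visited node before $T$ at least once. Since $k_j\ge0$, the paths form a plan of cost at most $F^*$.

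For monotone holding costs, Lemma 1(a) and (4) show that some optimal plan is ordered. Given an ordered optimal plan, one of the tree flows in Lemma 1(b) has no greater variable cost and needs no further purchase periods. So some ordered tree flow is optimal. Label it as in Lemma 2.

We show by induction that $F(B_j,j)$ is at most the cost of the subtree feeding $j$, excluding $k_j$. Consider an incoming arc $(a,j)$ with label $B$. By the first option in (7), $F(B,j)$ is at most the cost of the subtree feeding $a$, plus $k_a+n(B)w_{aj}$. The subtrees belonging to different incoming arcs are disjoint, and their labels concatenate to $B_j$. Repeated use of the second option gives the bound for $j$. Taking $j=T$ shows that $F^*$ is at most the optimal cost.

Evaluate (7) by increasing $j$, and for each $j$ by increasing block length. There are $O(g^2T)$ states, each with fewer than $N+g<2N$ options. The values $w_{ab}$ and $n(B)$ can be computed within the same bound. All numbers have polynomial encoding length, so the algorithm is strongly polynomial. □

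## 5 Valid Inequalities for PRES

We turn (7) into linear constraints by the method of Martin et al. [11]. These constraints alone need not admit plans that violate the older cluster rule. We therefore link them to the original variables through the inequalities of Lemma 1(a), which makes the system valid for every plan.

Introduce the following non-negative variables:

- $u^B_{ab}$ for each state $(B,a)$ and arc $(a,b)$;
- $v_j^{B',B''}$ for $0\le j\le T$ and blocks $B',B''$ such that $B'B''$ is a block;
- $\mu_{Bj}$ for $B$ complete and $j=T$.

Variables that are not defined are read as zero. For every block $B$ and $0\le j\le T$, require

$$\sum_au^B_{aj}+\sum_{B'B''=B}v_j^{B',B''}=\sum_bu^B_{jb}+\sum_{B'}\big(v_j^{B,B'}+v_j^{B',B}\big)+\mu_{Bj},\tag{8}$$

and require

$$\sum_B\mu_{BT}=1.\tag{9}$$

Let $f$ be the flow corresponding to $(X,S)$, and write $\bar f_{ab}=\sum_Bn(B)u^B_{ab}$. For $0\le j<T$ and $2\le i<N$, require

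$$X_{0j}=\sum_b\bar f_{jb},\qquad U_{ij}(f)\ge U_{ij}(\bar f),\qquad\sum_{B,b}u^B_{jb}\le Z_j\le1.\tag{10}$$

Finally, add the standard multicommodity constraints (see [14]). For each cluster $s$, let $y^s\ge0$ be a unit flow from $-i_s$ to $T$, with

$$f=\sum_sn(s)\,y^s,\qquad\sum_by^s_{jb}\le Z_j\quad(0\le j<T).\tag{11}$$

Let $R$ be the projection onto $(X,S,Z)$ of the non-negative real solutions of (2), (3) and (8)–(11). This system has $O(g^2NT)$ variables and constraints, and it does not depend on the costs.

For comparison, we restate the cuts of [7]. The LTC are $S_{ij}\le n_{i-j}Z_j$ for $i>j$. For an NSRC, choose a set $J\subseteq\{0,\dots,T-1\}$ and a set $I$ of arcs from initial nodes into $J$. Let $P$ be the set of arcs from $J$ to its complement, and choose $O\subseteq P$ whose set of heads $H$ does not contain $T$. Let $n(I)$ be the total size of the clusters with an arc in $I$. The cut is

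$$f(I)-f(P\setminus O)\le n(I)\sum_{j\in H}Z_j.\tag{12}$$

Versions that also subtract arcs inside $J$, or that count a cluster or period more than once, follow from (12).

**Theorem 4** *Under constant demand, the following hold.*

*(a) $R$ contains every plan.*

*(b) Every point of $R$ satisfies all LTC and NSRC.*

*(c) If holding costs are monotone, then the minimum of (1) over $R$ equals the minimum over plans, even for fixed charges of arbitrary sign.*

*(d) The projection of $R$ onto the variables $(X_{0j},Z_j)_{0\le j<T}$ is the convex hull of the projections of the plans.*

**Proof.** (a) First consider an ordered tree flow, labeled as in Lemma 2. Set $u^B_{ab}=1$ when $B$ labels $(a,b)$. At a node $j$ with incoming labels $A_1,\dots,A_\ell$ in order, set $v_j^{A_1\cdots A_{t-1},A_t}=1$ for $2\le t\le\ell$. Set $\mu_{B_TT}=1$, and set the remaining $u,v,\mu$ to zero. Then (8) and (9) hold, and $\bar f$ is the tree flow. The sum $\sum_{B,b}u^B_{jb}$ is 1 in its purchase periods and 0 in the others.

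Now take any plan, with flow $f$. Obtain $f'$ and its decomposition from Lemma 1, and form the same convex combination of the solutions just constructed. Then $\bar f=f'$, and each tree flow buys only in periods with $Z_j=1$. So (10) holds. For (11), decompose $f$ into one path per initial asset, and let $y^s$ be the average of the paths of cluster $s$.

(b) The arcs leaving $-i_s$ carry only $y^s$, and the inflow of $y^s$ at a node $j<T$ is at most $Z_j$. This gives the LTC. For (12), conservation on $J$ gives $y^s(I)\le y^s(P)$, so

$$y^s(I)-y^s(P\setminus O)\le y^s(O)\le\sum_{j\in H}Z_j.$$

Multiply by $n(s)$ and sum over the clusters with an arc in $I$. The other clusters make a non-positive contribution to the left side of (12).

(c) Assume first that all $k_j\ge0$, and take any solution of the system. We check that $\bar f$ is a flow with the correct supplies. Multiply (8) by $n(B)$ and sum over $B$. The $v$ terms cancel, which gives conservation at every node $0\le j<T$. Next, sum (8) over all $j$ and all blocks containing $s$. The $v$ terms cancel, as do the $u$ terms with non-negative tails. By (9), what remains is $\sum_bu^{(s)}_{-i_s,b}=1$. So the supply at $-i_s$ is $n(s)$.

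Thus (4) applies to both $f$ and $\bar f$. Monotonicity and (10) give $W(\bar f)\le W(f)$.

Now multiply (8) by $F(B,j)$ and sum over $B$ and $j$. Since $F$ vanishes on initial pairs, (7), (9) and (10) give

$$\begin{aligned}F^*&\le\sum_B\mu_{BT}F(B,T)\\&=\sum u^B_{ab}\big[F(B,b)-F(B,a)\big]+\sum v_j^{B',B''}\big[F(B'B'',j)-F(B',j)-F(B'',j)\big]\\&\le\sum u^B_{ab}\big[k_a+n(B)w_{ab}\big]\\&\le\sum_jk_jZ_j+W(\bar f)\ \le\ \sum_jk_jZ_j+W(f).\end{aligned}$$

Theorem 3 and part (a) now give the result for non-negative charges.

For arbitrary signs, replace the negative charges by zero, and let $K\le0$ be their sum. Since $Z_j\le1$, the original objective is at least the modified integer optimum plus $K$ everywhere on $R$. This value is attained by an optimal plan for the modified problem, after setting $Z_j=1$ wherever $k_j<0$.

(d) Any linear function of these variables has the form (1) with $c_{ij}=r_{ij}=0$, and its holding costs are zero. By (c), it has the same minimum over the two polytopes in question. They are therefore equal. □

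The next example shows that $R$ can be strictly tighter than all LTC and NSRC together, even for monotone holding costs.

**Example 1:**

Let $N=4$, $T=9$ and $n_1=n_2=n_3=1$. Set $p_j=6$, $c_{3j}=2$ and $k_1=k_2=k_3=1$, with all other costs zero. A path of the asset of age $i$ costs $12+2i$ if all its arcs have length 3 or 4, and at least 2 more otherwise. These minimum costs sum to 48.

On such cheapest paths, the assets of ages 3, 2 and 1 must visit a node of $\{1,3\}$, $\{1,2\}$ and $\{2,3\}$, respectively. A plan that buys in at most one of periods 1, 2, 3 therefore costs at least 51, and any other plan costs at least 50. The following paths are all cheapest, and the first column attains 50.

| Age | First path | Second path |
|---|---|---|
| 3 | $-3,1,5,9$ | $-3,0,3,6,9$ |
| 2 | $-2,1,5,9$ | $-2,2,5,9$ |
| 1 | $-1,2,5,9$ | $-1,3,6,9$ |

Send half of each asset along each of its two paths. Set $Z_1=Z_2=Z_3=1/2$ and all other $Z_j=1$. This point satisfies (11), and hence all LTC and NSRC, but its cost is 49.5. By Theorem 4, the minimum over $R$ is 50.

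Every optimal plan here uses only cheapest paths, so it keeps the youngest asset when the oldest is first replaced. Thus Theorem 3 covers instances in which the all-or-none rule fails. □

Reversing the monotonicity condition rules out any formulation of this kind. This statement needs no complexity assumption.

**Theorem 5** *There is no family of linear systems, depending only on $N$, $T$ and the $n_i$, with a number of inequalities polynomial in $N$ and $T$, whose projections contain all plans and give the optimal cost of every instance with non-increasing holding costs.*

**Proof.** Apply the construction of Theorem 2 to vertex cover in a graph with $m$ vertices. Then $N$ and $T$ are polynomial in $m$. Add the constraints $W(f)=(m+1)gW_0$ and $0\le Z\le1$ to the supposed system, and project onto the $m$ variables $Z_{\langle t,g+t\rangle}$.

The projection contains the incidence vector of every vertex cover. By (6), each non-negative linear function is bounded below on the projection by its minimum over vertex covers. So every point of the projection dominates a convex combination of covers and lies in $[0,1]^m$. Supersets of covers are covers, so the projection is exactly the vertex cover polytope.

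This polytope is affinely equivalent to the stable set polytope. Fiorini et al. [6] give graphs with $m$ vertices for which every linear system projecting onto the stable set polytope has $2^{\Omega(\sqrt m)}$ inequalities. This is a contradiction. □

## 6 PRES under Non-Decreasing Demand

The second model of [7] has demands $d_0\le\dots\le d_{T-1}$ and allows $Y_{ij}$ assets to be stored at unit cost $c'_{ij}$. Equations (2) are written for $X+Y$, and (3) is replaced by

$$\sum_iX_{ij}\ge d_j,\qquad\sum_iS_{ij}\le X_{0j}+Y_{0j}\le d_{T-1}Z_j.$$

We charge the price $p_j$ for every purchase, including an asset that is stored at once. In the objective as printed in [7], this amounts to including $p_j$ in $c'_{0j}$.

**Theorem 6** *PRES under non-decreasing demand is strongly NP-hard even if the price is constant, $k_j=1$, $r_{ij}=0$, and the O&M cost is zero except for one positive constant at age $N-1$. These costs are stationary and their holding costs are monotone. The result holds for any non-negative storage costs.*

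**Proof.** Take $Q,L,T,\tau$ and $\lambda$ from the proof of Theorem 1, but set $N=L+1$. Start with no assets, and let

$$d_j=|\{q\in Q:\tau(q)\le j\}|,\qquad p_j=\lambda L,\qquad c_{Lj}=\lambda.$$

Then $\sum_jd_j=\sum_q(T-\tau(q))$. By (∗), an optimal union of staircases gives a plan without storage whose cost is (5). This cost is less than $\lambda\sum_jd_j+\lambda$.

Conversely, consider an optimal plan and follow its individual assets. An asset costs at least $\lambda L$, plus $\lambda$ if it is used at age $L$. So an asset used in $\ell$ periods costs at least $\lambda\ell$. It costs at least $\lambda(\ell+1)$ unless it is used at every age $0,\dots,L-1$.

The upper bound on the optimal cost therefore has two consequences. First, exactly $d_j$ assets are used in each period $j$. Second, an asset bought at time $a$ is used in precisely the periods $a,\dots,b-1$, for some $b\le T$ with $b-a\in\{L,L+1\}$.

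Assign one unit of flow on $(a,b)$ to each such asset. At each node $j<T$, outflow minus inflow is $d_j-d_{j-1}$, where $d_{-1}=0$. The flow thus decomposes into one path from each $\tau(q)$ to $T$. By (∗), these paths visit at least $\operatorname{rsa}(Q)$ nodes other than $T$, and each of these nodes is a purchase period. So the optimal cost equals (5). □

## 7 Conclusions and Directions for Future Research

PRES remains strongly NP-hard when its costs do not vary over time. Under constant demand, however, monotone holding costs permit both a strongly polynomial algorithm and an exact linear program of polynomial size. The constraints of this program are valid for all costs and imply the cuts of [7]. Allowing either one decrease in the holding cost or growth in demand makes the problem strongly NP-hard again.

Rapid early depreciation can produce holding costs that first fall and then rise. Theorem 2 shows that this class, which includes non-increasing holding costs, is hard when prices and fixed charges vary. Its complexity for stationary costs and constant demand remains open. We have also not tested (8)–(11) computationally, and it would be useful to learn how much of the integrality gap they close when holding costs are not monotone.
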